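# The Asymptotically Best Ratio of Convergent Local Best-Response Algorithms for Single-Path Routing with Polynomial Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider single-path routing with arbitrary demands, arbitrary sets of candidate paths, and link latencies that are polynomials of degree at most $d$ with non-negative coefficients. In a local best-response algorithm, each flow minimizes a sum of link prices, and the prices on a link depend only on its latency function and on the flows that use it. We prove that, as $d\to\infty$, the best approximation ratio of a local algorithm that always converges is
$$\left((\kappa+o(1))\,\frac{d}{\ln d}\right)^{d+1},\qquad \kappa=\mathrm e^{1/\mathrm e-1}\approx 0.531 .$$
Marginal-cost and Shapley prices have ratio $\Theta(d)^{d+1}$. Our upper bound comes from explicit prices and is reached after polynomially many reroutings. Our lower bound holds for all local prices that guarantee a pure Nash equilibrium. Without that requirement, $\kappa$ can be lowered to $1/\mathrm e$, so convergence costs a factor exponential in $d$. We also give, for every $d\ge1$, a simple convergent algorithm whose ratio is at most the price of anarchy of the unpenalized game.

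**Keywords:** best response; single-path routing; weighted congestion game; potential game; local search; approximation algorithm

## 1 Introduction

In single-path routing, each traffic demand is assigned to one path of a network. The cost to be minimized is $\sum_e y_e\ell_e(y_e)$, where $y_e$ is the traffic on link $e$ and $\ell_e$ is its latency function. Best-response algorithms are attractive for this problem because they move one flow at a time, by a shortest-path computation, and need no global relaxation. Their behaviour is determined by the link prices that the flows minimize. This paper asks how good these prices can be when the latencies are polynomials of degree at most $d$ with non-negative coefficients.

Brun, Prabhu and Vallet [5] compared two choices. In the standard algorithm, each flow minimizes its own delay. Equilibria are then within a factor $\Phi_d^{d+1}$ of the optimum, where $\Phi_d\sim d/\ln d$ is the positive root of $(x+1)^d=x^{d+1}$ [1]. However, a pure equilibrium need not exist when $d\ge2$ [9]. In the penalized algorithm of [5], each flow also pays for the delay it causes to the others. This algorithm always converges, but its exact ratio is $(2^{1/(d+1)}-1)^{-(d+1)}$, which is larger by a factor $\Theta(\ln d)^{d+1}$. The comparison leaves open how much of this loss is due to the requirement of convergence, and how much to the particular penalty.

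Work on cost sharing points towards the first explanation. Kollias and Roughgarden [13] showed that dividing the cost of each link by the Shapley value gives a potential game, with ratio $((1+o(1))d/\ln3)^{d+1}$. Gkatzelis, Kollias and Roughgarden [8] proved that this is optimal in a natural class of rules that divide exactly the cost of each link and guarantee pure equilibria. To our knowledge, no better ratio has been published for convergent local prices and arbitrary demands. For unit demands the conflict disappears, since all prices that depend only on the load yield a potential [18]. The best such prices can be computed by linear programming [16, 20].

With global information one can do better. Makarychev and Sviridenko [14] round a relaxation to obtain a ratio arbitrarily close to the Bell number $\mathcal B_{d+1}=((1/\mathrm e+o(1))d/\ln d)^{d+1}$. The same value is achieved by taxes computed from the whole instance [4, 7, 17]. Improving on it is NP-hard when the candidate paths are arbitrary [17].

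We determine the best ratio of convergent local prices, up to a factor $1+o(1)$ in its $(d+1)$-th root. This root is asymptotic to $\kappa d/\ln d$, where
$$\kappa=\mathrm e^{1/\mathrm e-1}=0.5314\ldots$$
A convergent algorithm can therefore be exponentially better than the standard one. It must nevertheless remain exponentially worse than the Bell number. This last gap is caused by convergence, since local prices without a guaranteed pure equilibrium achieve the constant $1/\mathrm e$. The prices that attain $\kappa$ require $d$ to be very large. For every $d\ge1$, we show that marginal costs with a load-independent surcharge already give both convergence and the bound $\Phi_d^{d+1}$.

Several of our tools are known. Guiding local search by a modified objective is the non-oblivious local search of [11]. Our upper bounds are link-by-link smoothness arguments [19], and the count of reroutings follows the approach of [2, 19]. The lower bound uses linear programming duality as in [15], together with a characterization theorem of Gopalakrishnan, Marden and Wierman [10]. The new ingredients are a cyclic assignment of priorities to demand sizes, the prices that go with it, and a lower bound showing that the loss at the point where the cycle closes cannot be avoided.

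Section 2 defines the problem and the class of algorithms. Section 3 presents the two new algorithms, and Section 4 gives their convergence properties and performance guarantees. The lower bound is proved in Section 5, and Section 6 concludes. The proofs of the upper bounds are in the appendices.

## 2 Problem Statement

We use the model of [5]. An instance consists of a directed graph $G=(V,E)$, a latency function $\ell_e(x)=\sum_{k=0}^d a_{e,k}x^k$ with $a_{e,k}\ge0$ for each link, and a set $\mathcal K$ of $K$ flows. Flow $i$ has a positive integer demand $\lambda_i$ and a non-empty set $\Pi_i$ of candidate paths from its origin to its destination. This set may consist of all simple paths or of only some of them.

For a routing $\boldsymbol\pi=(\pi_i)_{i\in\mathcal K}$, let $S_e$ be the set of flows that use link $e$, and let $y_e=\lambda(S_e)$. Here and below, $x(S)$ stands for $\sum_{i\in S}x_i$. The problem is
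$$\text{minimize } F(\boldsymbol\pi)=\sum_{e\in E}f_e(y_e),\qquad\text{where } f_e(x)=x\,\ell_e(x).\tag{OPT}$$
We denote an optimal routing by $\boldsymbol\pi^*$. We write $S+i=S\cup\{i\}$, $S-i=S\setminus\{i\}$, $x_+=\max(x,0)$, and
$$p=d+1 .$$

A *local rule* assigns a real price $c_i^\ell(S)$ to every latency function $\ell$, finite set $S$ of flows, and flow $i\in S$. The price may depend on $d$ and on the names and demands of the flows in $S$. No condition is imposed on its sign, on the sum of the prices, or on the time needed to compute it. Flow $i$ minimizes
$$C_i(\boldsymbol\pi)=\sum_{e\in\pi_i}c_i^{\ell_e}(S_e).$$
Prices only guide the flows and are not counted in $F$. The standard algorithm has $c_i^\ell(S)=\lambda_i\ell(\lambda(S))$, and the penalized algorithm of [5] has $c_i^\ell(S)=f(\lambda(S))-f(\lambda(S-i))$.

An *equilibrium* is a routing in which no flow can lower its cost by changing its own path. A rule is *stable* if every instance has an equilibrium. It is *convergent* if, in every instance, every sequence of strictly improving moves is finite. Convergent rules are stable, and so is any rule for which some order of best responses always reaches an equilibrium. The *ratio* of a rule is the least $\rho\in[1,\infty]$ such that $F(\boldsymbol\pi)\le\rho F(\boldsymbol\pi^*)$ for every equilibrium of every instance.

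Each link cost $f(x)=x\ell(x)$ is convex and superadditive, with $f(0)=0$. We shall also use that, for $a\ge1$ and $x,u,r\ge0$,
$$f(ax)\le a^pf(x),\qquad \ell(ax)\le a^d\ell(x),\qquad u\,\ell(r)\le f(u)+f(r).\tag{1}$$

## 3 Best-response algorithms

### 3.1 The surcharge rule

Let $\Phi_0=\alpha_0=1$ and $\beta_0=0$. For $k\ge1$, let
$$\omega_k=\frac1{1+\Phi_k},\qquad \beta_k=\frac{1}{k\,\omega_k^{k-1}}\sum_{j=1}^kj(1-\omega_k)^{j-1},\qquad \alpha_k=\frac{\Phi_k^{k+1}}{\Phi_k^{k+1}+\beta_k}.$$
On a link with latency $\ell(x)=\sum_ka_kx^k$, the *surcharge rule* charges
$$c_i^\ell(S)=\sum_{k=0}^da_k\alpha_k\left[\lambda(S)^{k+1}-\lambda(S-i)^{k+1}+\beta_k\lambda_i^{k+1}\right].\tag{2}$$
For each monomial, the bracket is the price used in [5] plus a term that depends only on the demand of flow $i$. For example, $\beta_1=1$, $\beta_2\approx3.72$ and $\beta_3\approx17.67$.

### 3.2 The cyclic priority rule

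Two obstacles shape the second rule, and both reappear in Section 5. First, a bad equilibrium can be built by placing flows of increasing size on a link. Giving priority to large flows prevents this. Second, with many priority levels the algorithm behaves like an online algorithm, and its ratio becomes $\Omega(d)^{d+1}$. We therefore use few levels and assign them to the sizes cyclically.

Set
$$L=\lceil\ln^4p\rceil,\quad M=\lceil\ln^2p\rceil,\quad q=L^{1/M},\quad n_0=\lceil p/L\rceil,\quad \theta=\frac p{2L^2},\quad \nu=\frac p{\ln\theta}.$$
Whenever this rule is discussed, we assume that $d$ is large enough that
$$p\ge10,\qquad \theta>1,\qquad L\ge6\mathrm e^5,\qquad n_0+\nu\ln L\le p/2.\tag{3}$$

A *size* is an integer power of $q$. The size $w_i$ of flow $i$ is the smallest size that is at least $\lambda_i$. The size $q^k$ has *class* $j\in\{1,\dots,M\}$ if $k\equiv-j\pmod M$. Thus consecutive sizes of the same class differ by a factor $L$. Let $\mathcal K_j$ be the set of flows whose size has class $j$, and put $S^j=S\cap\mathcal K_j$. Flows of class $j$ will ignore all classes after $j$.

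We treat a link with latency $\ell$ as two links in series, with latencies $\ell(0)$ and $\ell-\ell(0)$. This affects neither $F$ nor locality. On a link with constant latency $a$, flow $i$ pays $aw_i$.

Now consider a link with $\ell(0)=0$. For a set $T$ of flows and $r>0$, define
$$X_T(r)=\sum_{i\in T}\min\left(1,\frac{Lw_i}r\right),\qquad \Psi(T)=\frac1L\int_0^\infty\big(X_T(r)-p\big)_+\,r\,\ell'(r)\,dr.\tag{4}$$
The function $X_T$ is continuous and non-increasing. Let $z(T)$ be the supremum of those $r$ for which $X_T(r)\ge p+1$, with $z(T)=0$ if there are none.

Suppose that the link carries the set $S$, and let $n_w$ be the number of flows of size $w$ in $S$. We define *virtual loads* $0=R_0\le R_1\le\dots\le R_M$ recursively. For $j=1,\dots,M$ and each size $w$ of class $j$, let
$$v_w(n)=\min\left\{Lw,\ \max(R_{j-1},w)\,\mathrm e^{(n-n_0)_+/\nu}\right\},\tag{5}$$
$$R_j=\max\left\{R_{j-1},\ z(S^j),\ \max_{i\in S^j}v_{w_i}(n_{w_i})\right\},\tag{6}$$
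where an empty maximum is $0$. The *cyclic priority rule* charges a flow $i\in S^j$ the price
$$c_i^\ell(S)=L\,f\big(v_{w_i}(n_{w_i})\big)+\Psi(S^j)-\Psi(S^j-i).\tag{7}$$
The first term limits the number of large flows on the link. The second limits the total size of the small ones.

The potential of class $j$ on this link is
$$h_j(S)=\Psi(S^j)+L\sum_{w\text{ of class }j}\ \sum_{n=1}^{n_w}f(v_w(n)).$$
On a link with constant latency $a$, it is $h_j(S)=a\,w(S^j)$. Let $H_j(\boldsymbol\pi)$ be the sum of these potentials over all links.

Best responses may be played in any order. To bound the number of moves, Algorithm 1 treats the classes in turn and ignores small improvements.

**Algorithm 1** Cyclic priority best-response

1. **for** each $j=1,\dots,M$ with $\mathcal K_j\neq\emptyset$ **do**
2. &emsp;route each $i\in\mathcal K_j$ on a path $\pi\in\Pi_i$ minimizing $\sum_{e\in\pi}f_e(w_i)$
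3. &emsp;**while** some $i\in\mathcal K_j$ can lower $C_i$ by more than $H_j/(12|\mathcal K_j|)$ **do**
4. &emsp;&emsp;move $i$ to a best response
5. &emsp;**end while**
6. **end for**
7. **return** $\boldsymbol\pi$

The prices (2) and (7) are non-negative. When all paths are allowed, a best response is therefore one shortest-path computation.

## 4 Properties of the algorithms

We establish convergence in Section 4.1 and state the performance guarantees in Section 4.2.

### 4.1 Convergence of the algorithms

**Lemma 1.** *The cyclic priority rule has the following properties for every class $j$.*

*(i) The potential $H_j$ and the costs of the flows of class $j$ do not depend on the paths of later classes.*

*(ii) A move of a flow $i\in\mathcal K_j$ changes $C_i$ and $H_j$ by the same amount.*

*(iii) $H_j(\boldsymbol\pi)\le\sum_{i\in\mathcal K_j}C_i(\boldsymbol\pi)$.*

*Proof.* The virtual load $R_{j-1}$ depends only on $S^1,\dots,S^{j-1}$. This gives (i). It also gives $c_i^\ell(S)=h_j(S)-h_j(S-i)$ for $i\in S^j$, and hence (ii).

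The function $v_w$ is non-decreasing and $x\mapsto(x-p)_+$ is convex. The price of a flow therefore cannot decrease when other flows of its class join the link. Inserting the flows of $S^j$ one at a time yields $h_j(S)\le\sum_{i\in S^j}c_i^\ell(S)$, which proves (iii). □

**Proposition 1.** *The surcharge rule and the cyclic priority rule are convergent.*

*Proof.* Under (2), a move changes the cost of the moving flow by the same amount as
$$\sum_{e}\sum_{k}a_{e,k}\alpha_k\Big(y_e^{k+1}+\beta_k\sum_{i\in S_e}\lambda_i^{k+1}\Big).$$
Under the cyclic priority rule, Lemma 1 shows that an improving move decreases $(H_1,\dots,H_M)$ lexicographically. In both cases no routing is visited twice. □

Under the cyclic priority rule, call a routing *settled* if, for every class $j$,
$$\sum_{i\in\mathcal K_j}\Big(C_i(\boldsymbol\pi)-\min_{\pi\in\Pi_i}C_i(\pi,\boldsymbol\pi_{-i})\Big)\le\frac1{12}\sum_{i\in\mathcal K_j}C_i(\boldsymbol\pi).\tag{8}$$
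Every equilibrium is settled.

**Proposition 2.** *Algorithm 1 returns a settled routing after $O(Kd\ln(Kd))$ reroutings.*

*Proof.* When the loop for class $j$ ends, the left-hand side of (8) is at most $H_j/12$. By Lemma 1, inequality (8) then holds and remains true afterwards.

The integrand in (4) vanishes for $r\ge w(T)$, because $L\le p$. Also $rX_T(r)/L\le w(T)$. Hence $\Psi(T)\le f(w(T))$. Since $w\le v_w(n)\le Lw$, it follows from (1) that on every link
$$\sum_{i\in S^j}f(w_i)\le h_j(S)\le(L^{p+1}+K^p)\sum_{i\in S^j}f(w_i).$$
Line 2 minimizes the sum over links of the left-hand side. The initial value of $H_j$ is thus at most $L^{p+1}+K^p$ times its least possible value. If the initial value is zero, no move occurs. Otherwise each move multiplies $H_j$ by at most $1-1/(12|\mathcal K_j|)$, so class $j$ makes at most $12|\mathcal K_j|\ln(L^{p+1}+K^p)$ moves. Summing over $j$ completes the proof. □

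### 4.2 Performance guarantees

**Theorem 3.** *For every $d\ge1$, the ratio of the surcharge rule is at most $\Phi_d^{d+1}$.*

*Proof.* See Appendix A. □

**Theorem 4.** *Assume (3), and let $\Lambda=\kappa\nu+Mn_0+M(p+1)/L$. Under the cyclic priority rule, every settled routing satisfies*
$$F(\boldsymbol\pi)\le(17L^2)^M(q\Lambda)^{d+1}F(\boldsymbol\pi^*).$$
*In particular, every equilibrium and the output of Algorithm 1 are within a factor*
$$\left(\Big(\kappa+O\Big(\frac{\ln\ln d}{\ln d}\Big)\Big)\frac d{\ln d}\right)^{d+1}$$
*of the optimum.*

*Proof.* See Appendix B. □

Table 1 compares these guarantees with earlier ones.

**Table 1:** Guaranteed ratios of local rules. The last column is the asymptotic value of the $(d+1)$-th root of the guarantee.

| Rule | Convergent | $d=1$ | $d=2$ | $d=3$ | $d\to\infty$ |
|---|---|---|---|---|---|
| Standard [1] | not for $d\ge2$ | 2.62 | 9.91 | 47.82 | $d/\ln d$ |
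| Penalized [5] | yes | 5.83 | 56.95 | 780.28 | $d/\ln2$ |
| Shapley [13] | yes | 2.62 | 12.63 | 101.58 | $d/\ln3$ |
| Surcharge | yes | 2.62 | 9.91 | 47.82 | $d/\ln d$ |
| Cyclic priority | yes | – | – | – | $\kappa d/\ln d$ |

**Remark 1.** Under the penalized rule of [5], every optimal routing is an equilibrium. We do not claim this property for either of the new rules.

## 5 A matching lower bound

**Theorem 5.** *Every stable local rule has ratio at least $((\kappa-o(1))\,d/\ln d)^{d+1}$, where the term $o(1)$ depends only on $d$ and tends to $0$ as $d\to\infty$. This holds already for instances with two prescribed candidate paths per flow and latencies $x^d$ or $0$.*

Proposition 1 and Theorems 4 and 5 give our main result.

**Corollary 6.** *As $d\to\infty$, the infimum of the ratios of convergent local rules and the infimum of the ratios of stable local rules are both $((\kappa+o(1))\,d/\ln d)^{d+1}$.*

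To prove Theorem 5, we associate a positive *rate* with each flow. If the rates have many different orders of magnitude, the ratio is $\Omega(d)^{d+1}$. Otherwise some large flows have rates at least comparable to those of some smaller flows, and this forces the constant $\kappa$. Separating nearly equal from widely separated Shapley weights is an idea from the study of network cost sharing [6, 12].

### 5.1 Rates and a potential

Fix a finite set $N$ of at least two flows and a stable local rule. Suppose that its equilibria are within a finite factor $\rho\ge1$ of the optimum on the instances described in Theorem 5. Write $c_i(S)$ for its prices when $\ell(x)=x^d$.

In a *resource game* on $N$, each flow chooses one of several prescribed subsets of a finite set of resources. It pays $c_i(S)$ for each chosen resource, where $S$ is the set of users of that resource.

Every resource game is a routing instance. Represent the resources by vertex-disjoint links with latency $x^d$, and give each flow its own origin and destination. For each prescribed subset, join the corresponding links into a candidate path by private links of zero latency. Subdivide these private links so that all candidate paths contain equally many. They then add only a constant to the cost of each flow.

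Consequently every resource game on $N$ has an equilibrium, and the following result applies. We state it for costs, which are the negatives of the utilities in [10].

**Theorem** (Gopalakrishnan, Marden and Wierman [10, Theorem 1]). *Suppose that every resource game on $N$ with prices $c_i(S)$ has a pure Nash equilibrium. Then there are numbers $\mu_i>0$, positive integers $k_i$ and real numbers $m_T$ such that*
$$c_i(S)=\sum_{T\subseteq S:\ i\in\overline T}\frac{\mu_i}{\mu(\overline T)}\,m_T\qquad(i\in S\subseteq N),\tag{9}$$
*where $\overline T$ consists of the members of $T$ with the smallest value of $k_i$.*

This theorem does not assume that the prices add up to the cost of the resource.

**Lemma 2.** *There are rates $\gamma_i>0$ and a function $H:2^N\to\mathbb R_+$ with $H(\emptyset)=0$ such that, for all disjoint $S,O\subseteq N$,*
$$\lambda(S)^p+\sum_{i\in O}\gamma_i\big(H(S+i)-H(S)\big)\le3\rho\,\lambda(O)^p+D(S),\tag{10}$$
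*where $D(S)=\sum_{i\in S}\gamma_i\big(H(S)-H(S-i)\big)$.*

*Proof.* First, $c_i(\{i\})>0$ for every $i$. Otherwise, let $i$ choose between $n$ resources and a single other resource, while the remaining flows use no resource. The first choice is then an equilibrium costing $n$ times the optimum, and $n$ is arbitrary.

For a vector $x\ge0$ indexed by the disjoint pairs $(S,O)$, put
$$A_i(x)=\sum_{S,O}x_{S,O}\big(\mathbf 1_{i\in S}\,c_i(S)-\mathbf 1_{i\in O}\,c_i(S+i)\big),\qquad Q(x)=\sum_{S,O}x_{S,O}\big(\lambda(S)^p-\rho\lambda(O)^p\big).$$
We claim that if $A_i(x)\le0$ for all $i$, then $Q(x)\le0$.

For integer $x$, create $x_{S,O}$ resources of type $(S,O)$. Flow $i$ may use either all resources with $i\in S$ or all resources with $i\in O$. The inequalities $A_i(x)\le0$ say that the first choices form an equilibrium. Comparing it with the second choices gives $Q(x)\le0$. The rational case follows by scaling. For real $x$, adding $\varepsilon>0$ to every $x_{\emptyset,\{i\}}$ makes all the inequalities strict. Approximating by rational vectors and letting $\varepsilon\to0$ proves the claim.

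By Farkas' lemma, there are $\xi_i\ge0$ such that, for all disjoint $S$ and $O$,
$$\lambda(S)^p\le\rho\lambda(O)^p+\sum_{i\in S}\xi_ic_i(S)-\sum_{i\in O}\xi_ic_i(S+i).\tag{11}$$
Taking $S=\{i\}$ and $O=\emptyset$ shows that $\xi_i>0$.

For $\eta>0$, let $\mu_i'=\mu_i\eta^{k_i}$ and $H(S)=\sum_{\emptyset\ne T\subseteq S}m_T/\mu'(T)$. By (9), $\mu_i'(H(S)-H(S-i))$ tends to $c_i(S)$ as $\eta\to0$. Choose $\eta$ so small that substituting these quantities for the prices changes the right-hand side of (11) by at most $1/2$ for every pair.

There is no change if $S=O=\emptyset$. For all other pairs, $1/2\le(\lambda(S)^p+\rho\lambda(O)^p)/2$. Hence (10) holds with $\gamma_i=2\xi_i\mu_i'$.

Finally, taking $O=\emptyset$ gives $D(S)\ge\lambda(S)^p\ge0$. Thus $\gamma(S)H(S)\ge\sum_{i\in S}\gamma_iH(S-i)$, and $H\ge0$ follows by induction on $|S|$. □

### 5.2 Two obstructions

The *band* of flow $i$ is the integer $b$ with $2^b\le\gamma_i<2^{b+1}$. The next lemma adapts the halving argument used in lower bounds for online load balancing [3].

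**Lemma 3.** *Let $B_1,\dots,B_p\subseteq N$ each be contained in a single band, with the $p$ bands distinct. If $W\le\lambda(B_k)\le2W$ for some $W>0$ and all $k$, then $3\rho\ge(p/72)^p$.*

*Proof.* Number the sets so that their bands satisfy $b_1<\dots<b_p$, and let $\tau_k=2^{-b_k}$. For $t\in[0,2\tau_1)$, consider the binary digits $\epsilon_k(t)=\lfloor t/\tau_k\rfloor\bmod2$. Let $A(t)=B_k$ for the least $k$ with $\epsilon_k(t)=0$, and let $A(t)=\emptyset$ if there is no such $k$. Define $x_i(t)\in[0,1]$ by $x_i(0)=0$ and
$$\dot x_i=\gamma_i\big(\mathbf 1_{i\in A(t)}(1-x_i)-x_i\big).$$
Let $S(t)$ contain each flow $i$ independently with probability $x_i(t)$, and let $O(t)=A(t)\setminus S(t)$. Since $\mathbb E H(S(t))$ is multilinear in the $x_i(t)$, for all but finitely many $t$ we have
$$\frac d{dt}\mathbb EH(S(t))=\mathbb E\Big[\sum_{i\in O(t)}\gamma_i\big(H(S(t)+i)-H(S(t))\big)-D(S(t))\Big].$$
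Take expectations in (10) and integrate. Since $H\ge0$ and $H(\emptyset)=0$, we obtain
$$\frac1{2\tau_1}\int_0^{2\tau_1}\mathbb E\big[\lambda(S(t))^p\big]\,dt\le3\rho\,(2W)^p.\tag{12}$$

All $p$ digits equal $1$ on a fraction $2^{-p}$ of the interval. Fix such a time $t$ and an index $k$. Then $t\in[(2a+1)\tau_k,(2a+2)\tau_k)$ for some integer $a\ge0$. The digits $\epsilon_1,\dots,\epsilon_{k-1}$ are constant on $[2a\tau_k,(2a+2)\tau_k)$, so $A=B_k$ throughout the first half of this interval.

For $i\in B_k$ we have $1\le\gamma_i\tau_k<2$. Therefore $x_i\ge(1-\mathrm e^{-2})/2$ at the end of the first half, and
$$x_i(t)\ge\mathrm e^{-2}(1-\mathrm e^{-2})/2>1/18 .$$
This holds for every $k$, so Jensen's inequality gives $\mathbb E[\lambda(S(t))^p]\ge(pW/18)^p$. The lemma now follows from (12). □

**Lemma 4.** *For $k=1,2$, let $B_k$ consist of $n_k\ge1$ flows with demand $\delta_k$ and band $b_k$. Suppose that $B_1\cap B_2=\emptyset$, $b_1\le b_2$ and $n_1+n_2\le p/2$. Then*
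$$(n_1\delta_1+n_2\delta_2)^p\le3\rho\,p^{n_2+1}\big(\delta_2^p+p^{n_1+3}\delta_1^p\big).\tag{13}$$

*Proof.* We first analyse one stage. Let $B$ be a set of flows with demand $\delta$ and rates in $[g,2g)$. Let $S$ be a disjoint set whose rates are less than $2g$, with $|S|+|B|\le p/2$. Put
$$Z=\gamma(S)H(S),\qquad A=3\rho\,\delta^p+p^2Z,\qquad \Delta(T)=H(S\cup T)-H(S)\quad(T\subseteq B).$$
Using $H(S\cup T-i)\ge0$ for $i\in S$, we get
$$0\le D(S\cup T)\le Z+\gamma(S\cup T)\Delta(T)-\sum_{i\in T}\gamma_i\Delta(T-i).\tag{14}$$

We claim that $\Delta(T)\ge-|T|Z/g$. This is clear if $\Delta(T)\ge0$. Otherwise $T\neq\emptyset$, and (14) and induction give
$$0\le Z+\gamma(T)\Delta(T)+\gamma(T)(|T|-1)Z/g .$$
The claim follows since $\gamma(T)\ge g$. Substituting it into (14) yields
$$D(S\cup T)\le p^2Z+2(|S|+|T|)\,g\,\Delta(T)_+.\tag{15}$$

For $i\in B\setminus T$, apply (10) to the pair $(S\cup T,\{i\})$. With (15), this gives
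$$\gamma_i\big(\Delta(T+i)-\Delta(T)\big)\le A+(p-2)\,g\,\Delta(T)_+ .$$
As $\gamma_i\ge g$, it follows that $g\Delta(T+i)_+\le A+pg\Delta(T)_+$. Adding the flows of $B$ one at a time gives $g\Delta(B)_+\le A(1+p+\dots+p^{|B|-1})$. By (10) and (15),
$$\lambda(S\cup B)^p\le D(S\cup B)\le A+pg\Delta(B)_+\le Ap^{|B|+1}.\tag{16}$$

Take first $S=\emptyset$, $B=B_1$ and $g=2^{b_1}$. Since $\gamma(B_1)\le pg$, the last inequality of (16) gives $\gamma(B_1)H(B_1)\le3\rho\,\delta_1^pp^{n_1+1}$. Applying (16) with $S=B_1$, $B=B_2$ and $g=2^{b_2}$ now gives (13). □

*Proof of Theorem 5.* Assume that $p$ is large and that $\rho$ is finite. Let $\zeta=\lfloor\mathrm ep\rfloor/p$, and define the integers $\delta_k=p^p\zeta^k$ for $k=1,\dots,p$. Put $W=\delta_p$. Let $N$ contain $pW$ flows of each demand $\delta_k$, and take the rates given by Lemma 2.

If the flows of some demand meet at least $p$ bands, Lemma 3 applies to $p$ singletons. Otherwise, for each $k$, some band $b_k$ contains at least $W$ flows of demand $\delta_k$. If $b_1>\dots>b_p$, choose $\lceil W/\delta_k\rceil$ of these flows for each $k$. Their total demand lies in $[W,2W]$, so Lemma 3 applies again. In both cases $3\rho\ge(p/72)^p$, which exceeds the claimed bound for large $p$.

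In the remaining case, $b_k\le b_{k+1}$ for some $k$. Apply Lemma 4 to
$$n_1=\left\lfloor\frac p{\ln p}\right\rfloor\quad\text{and}\quad n_2=\left\lfloor\Big(1-\frac1{\mathrm e}\Big)\frac p{\ln p}\right\rfloor$$
flows of demands $\delta_k$ and $\delta_{k+1}$, taken from these two bands. We have $\zeta\le\mathrm e$, $p^{n_1}\le\mathrm e^p$ and $p^{n_2}\le\mathrm e^{(1-1/\mathrm e)p}$. Dividing (13) by $\delta_k^p$ therefore gives
$$(n_1+\zeta n_2)^p\le6\rho\,p^4\,\mathrm e^{(2-1/\mathrm e)p}.$$
Since $n_1+\zeta n_2=\mathrm ep/\ln p-O(1)$, we conclude that $\rho^{1/p}\ge(\mathrm e^{1/\mathrm e-1}-o(1))\,p/\ln p$. □

### 5.3 The role of stability

The constant $\kappa$ is not a consequence of locality alone.

**Proposition 7.** *As $d\to\infty$, there is a local rule with ratio at most $((1/\mathrm e+o(1))\,d/\ln d)^{d+1}$. The same bound holds for the expected cost of its mixed Nash equilibria, which exist in every instance.*

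*Proof.* See Appendix C. □

By Theorem 5, this rule is not stable for large $d$. Requiring a pure equilibrium in every instance thus multiplies the best ratio of a local rule by at least $\exp((1/\mathrm e-o(1))d)$.

## 6 Conclusion

For polynomial latencies with non-negative coefficients, the loss of $\Theta(\ln d)^{d+1}$ observed in [5] can be removed. A load-independent surcharge restores the guarantee of the standard algorithm and keeps convergence. For large $d$, cyclic priorities improve the ratio to $((\kappa+o(1))d/\ln d)^{d+1}$, and no local rule that always has a pure equilibrium can improve the constant $\kappa$.

Two questions remain open. Our optimality result is asymptotic, so the best convergent rule for a given small degree is not determined. Also, the lower bound uses prescribed candidate paths, and we do not know whether the same constant applies when every flow may use every path.

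## References

[1] S. Aland, D. Dumrauf, M. Gairing, B. Monien, and F. Schoppmann, Exact price of anarchy for polynomial congestion games, SIAM J Comput 40 (2011), 1211–1233.

[2] B. Awerbuch, Y. Azar, A. Epstein, V.S. Mirrokni, and A. Skopalik, Fast convergence to nearly optimal solutions in potential games, Proc ACM EC, 2008.

[3] B. Awerbuch, Y. Azar, E.F. Grove, M.-Y. Kao, P. Krishnan, and J.S. Vitter, Load balancing in the $L_p$ norm, Proc IEEE FOCS, 1995.

[4] V. Bilò and C. Vinci, Dynamic taxes for polynomial congestion games, ACM Trans Econ Comput 7 (2019).

[5] O. Brun, B.J. Prabhu, and J. Vallet, A penalized best-response algorithm for non-linear single-path routing problems, Networks 69 (2017).

[6] H.-L. Chen, T. Roughgarden, and G. Valiant, Designing network protocols for good equilibria, SIAM J Comput 39 (2010).

[7] M. Fischer, M. Gairing, and D. Paccagnan, Fair interventions in weighted congestion games, arXiv:2311.16760.

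[8] V. Gkatzelis, K. Kollias, and T. Roughgarden, Optimal cost-sharing in general resource selection games, Oper Res 64 (2016), 1230–1238.

[9] M. Goemans, V. Mirrokni, and A. Vetta, Sink equilibria and convergence, Proc IEEE FOCS, 2005.

[10] R. Gopalakrishnan, J.R. Marden, and A. Wierman, Potential games are necessary to ensure pure Nash equilibria in cost sharing games, Math Oper Res 39 (2014); arXiv:1402.3610.

[11] S. Khanna, R. Motwani, M. Sudan, and U. Vazirani, On syntactic versus computational views of approximability, SIAM J Comput 28 (1998).

[12] M. Klimm and D. Schmand, Sharing non-anonymous costs of multiple resources optimally, arXiv:1412.4456.

[13] K. Kollias and T. Roughgarden, Restoring pure equilibria to weighted congestion games, ACM Trans Econ Comput 3 (2015).

[14] K. Makarychev and M. Sviridenko, Solving optimization problems with diseconomies of scale via decoupling, J ACM 65 (2018); arXiv:1404.3248.

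[15] U. Nadav and T. Roughgarden, The limits of smoothness: A primal-dual framework for price of anarchy bounds, Proc WINE, 2010.

[16] D. Paccagnan, R. Chandan, B.L. Ferguson, and J.R. Marden, Optimal taxes in atomic congestion games, ACM Trans Econ Comput 9 (2021); arXiv:1911.09806.

[17] D. Paccagnan and M. Gairing, In congestion games, taxes achieve optimal approximation, Proc ACM EC, 2021; arXiv:2105.07480.

[18] R.W. Rosenthal, A class of games possessing pure-strategy Nash equilibria, Int J Game Theory 2 (1973), 65–67.

[19] T. Roughgarden, Intrinsic robustness of the price of anarchy, J ACM 62 (2015).

[20] A. Skopalik and V. Ravindran Vijayalakshmi, Improving approximate pure Nash equilibria in congestion games, arXiv:2007.15520.

## A Proof of Theorem 3

Consider the prices (2) for $\ell(x)=x^k$. Let $S$ and $O$ be arbitrary sets of flows, with $y=\lambda(S)$ and $u=\lambda(O)$, and let $\rho_k=\Phi_k^{k+1}$. We prove that
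$$\sum_{i\in O}c_i(S+i)-\sum_{i\in S}c_i(S)\le\rho_k u^{k+1}-y^{k+1}.\tag{17}$$
This is an equality for $k=0$, so let $k\ge1$. Define
$$g(v)=\sum_{j=0}^k(1-v^{1/k})^j\quad(0\le v\le1),\qquad h(v)=\big(1+v^{1/(k+1)}\big)^{k+1}-1\quad(v\ge0).$$
The function $g$ is convex, being a sum of powers of a non-negative convex function. The function $h$ is concave, because $h'(v)=(1+v^{-1/(k+1)})^k$ is decreasing.

Let $v_0=1/\rho_k$. The equation $(1+\Phi_k)^k=\Phi_k^{k+1}$ gives $v_0=\omega_k^k$ and
$$g(v_0)=h(v_0)=\Phi_k,\qquad g'(v_0)=-\beta_k,\qquad h'(v_0)=\rho_k .$$
Taking tangents at $v_0$, we obtain
$$g(v)+\beta_kv\ge\Phi_k+\beta_k/\rho_k,\qquad h(v)\le\Phi_k-1+\rho_kv .$$

Suppose that $y>0$, and put $x_i=\lambda_i/y$ for $i\in S$. Since $1-(1-x_i)^{k+1}=x_ig(x_i^k)$,
$$\frac1{\alpha_k}\sum_{i\in S}c_i(S)=y^{k+1}\sum_{i\in S}x_i\big(g(x_i^k)+\beta_kx_i^k\big)\ge(\Phi_k+\beta_k/\rho_k)\,y^{k+1}.$$
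By convexity of $x^{k+1}$ and the bound on $h$,
$$\frac1{\alpha_k}\sum_{i\in O}c_i(S+i)\le(y+u)^{k+1}-y^{k+1}+\beta_ku^{k+1}\le(\Phi_k-1)y^{k+1}+(\rho_k+\beta_k)u^{k+1}.$$
Both resulting bounds also hold when $y=0$. Subtracting them and using $\alpha_k=\rho_k/(\rho_k+\beta_k)$ proves (17).

Let $\boldsymbol\pi$ be an equilibrium. On each link $e$, apply (17) with $S$ and $O$ equal to the sets of users in $\boldsymbol\pi$ and $\boldsymbol\pi^*$. Multiply by $a_{e,k}$ and sum over $e$ and $k$. Since $\rho_k\le\rho_d$,
$$0\le\sum_i\big(C_i(\pi_i^*,\boldsymbol\pi_{-i})-C_i(\boldsymbol\pi)\big)\le\rho_dF(\boldsymbol\pi^*)-F(\boldsymbol\pi).\qquad\square$$

## B Proof of Theorem 4

On a link with constant latency, define the virtual loads by $R_0=0$ and $R_j=w(S^1)+\dots+w(S^j)$. The proof rests on two lemmas about a single link carrying a set $S$. The first compares the actual load with the virtual load. The second relates virtual loads to prices.

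**Lemma 5.** *We have $w(S)\le\Lambda R_M$.*

**Lemma 6.** *Let $P_j=\sum_{i\in S^j}c_i(S)$, let $O\subseteq\mathcal K_j$, and let $u=w(O)$. Then*
$$f(R_j)\le f(R_{j-1})+P_j,\tag{18}$$
$$\sum_{i\in O}c_i(S+i)\le\tfrac23P_j+4L^2\big(f(u)+f(R_{j-1})\big).\tag{19}$$

*Proof of Theorem 4.* Let $\boldsymbol\pi$ be settled, and let $R_{e,j}$ be its virtual loads on link $e$. Put
$$U=q^pF(\boldsymbol\pi^*),\qquad V_j=\sum_ef_e(R_{e,j}),\qquad \overline P_j=\sum_{i\in\mathcal K_j}C_i(\boldsymbol\pi).$$
Apply (19) on each link $e$, taking for $O$ the flows of class $j$ that use $e$ in $\boldsymbol\pi^*$. Their total size is at most $q$ times the traffic on $e$ in $\boldsymbol\pi^*$. By (1) and (8),
$$\tfrac{11}{12}\overline P_j\le\sum_{i\in\mathcal K_j}C_i(\pi_i^*,\boldsymbol\pi_{-i})\le\tfrac23\overline P_j+4L^2(U+V_{j-1}).$$
Hence $\overline P_j\le16L^2(U+V_{j-1})$, and (18) gives $U+V_j\le17L^2(U+V_{j-1})$. Since $V_0=0$, we have $V_M\le(17L^2)^MU$. By Lemma 5 and (1),
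$$F(\boldsymbol\pi)\le\Lambda^pV_M\le(17L^2)^M(q\Lambda)^pF(\boldsymbol\pi^*).$$
For the asymptotic form, note that
$$q\,(17L^2)^{M/p}=1+O\Big(\frac{\ln\ln p}{\ln^2p}\Big),\qquad \nu=\Big(1+O\Big(\frac{\ln\ln p}{\ln p}\Big)\Big)\frac p{\ln p},\qquad \Lambda-\kappa\nu=O\Big(\frac p{\ln^2p}\Big).\qquad\square$$

*Proof of Lemma 5.* Since $\Lambda\ge1$, the claim is clear for constant latencies. It is also clear if $S=\emptyset$. Otherwise let $R=R_M>0$. Since $v_w(n)\ge w$, every flow of $S$ has size at most $R$. Call a flow *small* if its size is at most $R/L$, and *large* otherwise.

As $R\ge z(S^j)$, continuity gives $X_{S^j}(R)\le p+1$. The small flows of class $j$ therefore have total size at most $(p+1)R/L$. All small flows together contribute at most $M(p+1)R/L$.

The interval $(R/L,R]$ contains exactly one size $s_j$ of each class $j$. Listed in decreasing order, these sizes have classes $m+1,\dots,M,1,\dots,m$ for some $0\le m<M$. Thus the classes form two runs,
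$$s_1>\dots>s_m\qquad\text{and}\qquad s_{m+1}>\dots>s_M .$$
Let $b_j=(n_{s_j}-n_0)_+/\nu$. If $n_{s_j}\ge1$, then $v_{s_j}(n_{s_j})\le R<Ls_j$. The minimum in (5) is then its second term, so
$$R_j\ge\max(R_{j-1},s_j)\,\mathrm e^{b_j}.\tag{20}$$

Put $A=\sum_{j\le m}b_j$ and $B=\sum_{j>m}b_j$. Let $s'$ be the first size in the first run that occurs in $S$, and let $s''$ be the first such size in the second run. Set either value to $0$ if no such size occurs. Each is the largest size of its run that occurs in $S$. With $\sigma=\max(R_m,s'')$, repeated use of (20) gives
$$R_m\ge s'\mathrm e^A,\qquad R\ge\sigma\mathrm e^B.$$
The large flows have total size at most $Mn_0R+\nu(s'A+s''B)$, and
$$s'A+s''B\le\sigma\big(A\mathrm e^{-A}+B\big)\le R\,\mathrm e^{-B}\Big(\frac1{\mathrm e}+B\Big)\le\kappa R .$$
The last inequality holds because $\mathrm e^{-B}(1/\mathrm e+B)$ is largest at $B=1-1/\mathrm e$. Adding the small flows proves the lemma. □

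*Proof of Lemma 6.* For a constant latency, (18) is an equality and the left-hand side of (19) is $f(u)$. Assume from now on that $\ell(0)=0$.

*Step 1: the prices pay for the virtual load.* Let $z=z(S^j)$. For $r<z$ we have $X_{S^j}(r)\ge p+1$, and removing one flow leaves this quantity at least $p$. The decreases of $(X_{S^j}(r)-p)_+$ caused by the individual removals therefore add up to $X_{S^j}(r)\ge p$. It follows that
$$\sum_{i\in S^j}\big(\Psi(S^j)-\Psi(S^j-i)\big)\ge\frac pL\int_0^zr\,\ell'(r)\,dr\ge\frac p{2L}f(z)\ge Lf(z).$$
The second inequality holds for each monomial of degree at least one, and the third follows from $\theta>1$. Hence, with the sum taken over the sizes of class $j$,
$$P_j\ge Lf(z)+L\sum_wn_wf(v_w(n_w)).\tag{21}$$
By (6), this gives
$$f(R_j)\le f(R_{j-1})+P_j/L,\tag{22}$$
which implies (18).

*Step 2: the first term of (7).* Let $o_w$ be the number of flows of size $w$ in $O$. This term contributes at most $L\sum_wJ_w$ to the left-hand side of (19), where $J_w=o_wf(v_w(n_w+1))$. We distinguish four cases.

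- If $o_w\ge L$, convexity gives $J_w\le o_wf(Lw)\le Lf(o_ww)$.
- If $o_w<L$ and $n_w\ge n_0$, we use $v_w(n_w+1)\le\mathrm e^{1/\nu}v_w(n_w)$ and $\mathrm e^{p/\nu}=\theta$. They give $J_w\le L\theta f(v_w(n_w))\le\frac12n_wf(v_w(n_w))$.
- If $o_w<L$, $n_w<n_0$ and $w\ge R_{j-1}$, then $v_w(n_w+1)=w$, so $J_w\le f(o_ww)$.
- If $o_w<L$, $n_w<n_0$ and $w<R_{j-1}$, then $v_w(n_w+1)=\min(Lw,R_{j-1})$. Taken in decreasing order of $w$, these values are at most $R_{j-1},R_{j-1},R_{j-1}/L,R_{j-1}/L^2,\dots$. By convexity, the corresponding $J_w$ add up to at most $3Lf(R_{j-1})$.

By superadditivity and (21),
$$L\sum_wJ_w\le L^2f(u)+\tfrac12P_j+3L^2f(R_{j-1}).\tag{23}$$

*Step 3: the second term of (7).* This term is zero if $S^j=\emptyset$. Otherwise $R_j>0$. Let $h$ be the number of flows of $S^j$ with size greater than $R_j/L$. Their sizes are at most $R_j$, so they all have the same size $w$. If $h>0$, then $v_w(h)\le R_j<Lw$, and (5) gives $\mathrm e^{(h-n_0)/\nu}<L$. By (3), we have $h\le p/2$.

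Let $a=(p+2)/(p-2)$. When $r$ increases from $R_j$ to $aR_j$, the contribution of each of the other flows to $X_{S^j}(r)$ is divided by $a$. Since $X_{S^j}(R_j)\le p+1$,
$$X_{S^j}(aR_j)\le h+\frac{p+1-h}a\le\frac p2+\frac{p/2+1}a=p-1 .$$
For every $i\in O$, the integrands of $\Psi(S^j+i)$ and $\Psi(S^j-i)$ therefore vanish for $r\ge aR_j$. Their difference, after division by $L$, is at most $w_i\ell'(r)$ everywhere. Since $a^p\le\mathrm e^5$ for $p\ge10$,
$$\Psi(S^j+i)-\Psi(S^j-i)\le w_i\,\ell(aR_j)\le\mathrm e^5w_i\,\ell(R_j).$$
By (1) and (22), the sum over $i\in O$ is at most
$$\mathrm e^5u\,\ell(R_j)\le\mathrm e^5\big(f(u)+f(R_{j-1})+P_j/L\big).$$
Adding this to (23) and using $L\ge6\mathrm e^5$ proves (19). □

## C Proof of Proposition 7

Links of zero latency are free. On any other link, $f$ is an increasing bijection of $\mathbb R_+$. We can therefore define prices and a virtual load recursively by $r(\emptyset)=0$ and
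$$c_i(S)=2f(\lambda_i)+\lambda_i\,\ell(r(S-i)),\qquad f(r(S))=\frac12\sum_{i\in S}c_i(S).$$
By induction, $r$ is non-decreasing under inclusion. Also $r(S)\ge\lambda_i$ for every $i\in S$. For any set $O$, superadditivity and (1) give
$$\sum_{i\in O}c_i(S+i)-\sum_{i\in S}c_i(S)\le3f(\lambda(O))-f(r(S)).$$
Summing over links as in Appendix A, we find that $\sum_ef_e(r_e(S_e))\le3F(\boldsymbol\pi^*)$ at every equilibrium. The same holds in expectation at every mixed Nash equilibrium.

It remains to compare $\lambda(S)$ with $R=r(S)$ for $S\ne\emptyset$. Let $\vartheta=d/\ln^2d$, which exceeds $1$ for large $d$, and let $i_1$ be a flow of largest demand in $S$. Suppose that $i_1\in T\subseteq S$ and $\lambda(T-i_1)\ge2\vartheta R$. Then
$$\sum_{i\in T-i_1}\lambda_i\,\ell(r(T-i))\le2f(r(T))\le2R\,\ell(r(T)),$$
so some $i\in T-i_1$ satisfies $\ell(r(T-i))\le\ell(r(T))/\vartheta$. By (1), this implies $r(T-i)\le\vartheta^{-1/d}r(T)$.

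Starting from $T=S$, delete such flows until $\lambda(T-i_1)<2\vartheta R$. If $n$ flows are deleted, then $\lambda_{i_1}\le r(T)\le\vartheta^{-n/d}R$. Consequently
$$\lambda(S)\le\big(n\vartheta^{-n/d}+2\vartheta+1\big)R\le\Big(\frac d{\mathrm e\ln\vartheta}+2\vartheta+1\Big)R=\Big(\frac1{\mathrm e}+o(1)\Big)\frac d{\ln d}\,R .$$
Applying (1) on each link and summing completes the proof. □
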